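# Approximating the Fewest Higher-Order Nodes for Structural Output Controllability: A Logarithmic Threshold for Y-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes of an input-accessible network of identical first-order systems must be replaced by subsystems of order at most $d\ge2$ to obtain structural output controllability. For the acyclic class of Y-networks, Peruzzo, Baggio and Ticozzi bounded this number within a factor $d$ and left its minimization open. We give a randomized polynomial-time algorithm that reduces the factor to $2+\ln d$ on Y-networks, and we show that a factor $\ln d-O(\ln\ln d)$ is NP-hard for large fixed $d$. On general input-accessible networks we obtain the factor $d+\ln d$. For each fixed $d\geq4$, no constant factor below $(d-1)/2$ is achievable, even on X-networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also find the exact optimum for complete binary trees at every order.

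**Index Terms.** Linear network systems, structural output controllability, higher-order dynamics, approximation algorithms.

## I. Introduction

Whether a network of dynamical units can be steered from a few inputs depends largely on its interconnections. Structural controllability describes this dependence through the zero pattern of the system matrices [1], [2]. When a network fails to be controllable, one may add actuators [3], add links [4], or act on the dynamics of the nodes, whose importance was stressed in [5].

Peruzzo, Baggio and Ticozzi [6] developed the last option. They keep the topology and the inputs fixed, replace some nodes by higher-order subsystems, and require one scalar output per node to be controllable. They single out X-networks, which can be repaired by separating intersecting paths, and Y-networks, which need heterogeneous dynamics. Let $\delta$ be the generic codimension of the controllable subspace, and let $S_d$ be the least number of nodes to replace when orders are at most $d$. For Y-networks, [6, Thm. 3] gives

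$$\delta/d\le S_d\le\delta. \tag{1}$$

Finding a systematic design that minimizes the number of replacements in Y-networks is posed there as an open question.

In this work, we determine how far the factor $d$ in (1) can be reduced by efficient methods. With $H_k=1+\frac12+\dots+\frac1k$, our results are as follows.

| Networks | Factor achieved in randomized polynomial time, $d\ge2$ | Factor that is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
|---|---|---|
| Y-networks | $H_{d-1}+\frac1{d-1}$ | $\ln d-O(\ln\ln d)$, for large fixed $d$ |
| X-networks, or all input-accessible networks | $d-1+H_{d-1}$ | any constant below $\frac{d-1}2$, for fixed $d\ge4$ |

Under this complexity assumption, the best factor for Y-networks is therefore $(1+o(1))\ln d$. X-networks admit the simpler repair, yet they are much harder to repair economically. We also show that, for every fixed $d\ge2$, it is NP-hard to decide whether the lower bound in (1) is attained. For the $n$-node binary tree studied in [6], the $\lfloor n/2\rfloor$ replacements used there are optimal at order two, while the optimum is $\lfloor n/3\rfloor$ at every higher order.

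Two obstacles stand in the way of a standard greedy analysis. The classical graph conditions for structural output controllability give only bounds on the relevant rank [7], and this rank is not a submodular function of the modified set. Our main tool, Theorem 2, avoids both by working with the linear dependencies among the outputs.

Apart from [6], the closest works concern actuator selection. Olshevsky [3] proves a logarithmic greedy guarantee and logarithmic hardness for state controllability, and [8] proves NP-hardness for structural target controllability. The state space is fixed in both. Murota and Soma [9] give an efficiently testable necessary condition for target controllability of a given network of higher-order subsystems. Our count of greedy steps is the classical one for covering problems, see [10], and our logarithmic lower bound rests on Trevisan's theorem on set cover [11]. The reduction for X-networks combines the idea of encoding two-prover games as fixed-cost flows [12], random sparsification as in [11], [13], and a theorem of Minzer and Zheng [14].

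Sec. II states the problem. Sec. III develops the tools, and Sec. IV contains the algorithms and the lower bounds. Sec. V concludes, and the Appendix gives the reduction for X-networks.

**Notation.** We write $\mathbf e_i$ for the $i$-th canonical vector and $|\mathcal S|$ for the size of a set. Linear independence of rational functions, or of rows of such functions, is always over $\mathbb R$. BPP is the class of problems solvable in randomized polynomial time with bounded error.

## II. Models and problem

### A. Original and extended networks

We use the model of [6]. The original network is the structured system

$$\Sigma:\quad \dot x=Ax+Bu,\qquad y=x,$$

where $A\in\mathbb R^{n\times n}$ has zero diagonal. Its graph $\mathrm G(\Sigma)$ has a set $\mathcal V$ of $n$ state nodes, one node per input, and one edge per free entry of $A$ and $B$. A *stem* is a directed path from an input node to a state node. We always assume that $\Sigma$ is *input-accessible*, meaning that every state node lies on a stem.

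Fix an integer $d\ge2$. For $\mathcal S\subseteq\mathcal V$, the extended system $\hat\Sigma(\mathcal S)$ is

$$\dot{\hat x}_i=\hat a_i\hat x_i+\sum_{j\ne i}\hat a_{ij}\hat x_j+\hat b_iu,\qquad \hat y_i=\hat c_i\hat x_i\in\mathbb R,\qquad i\in\mathcal V.$$

If $i\in\mathcal S$, then $\hat x_i\in\mathbb R^d$ and $\hat a_i,\hat c_i$ are free. Otherwise $\hat x_i$ is scalar, $\hat a_i=0$ and $\hat c_i=1$. A block $\hat a_{ij}$, or a column of $\hat b_i$, is free if the corresponding edge belongs to $\mathrm G(\Sigma)$, and is zero otherwise. The extended system is again input-accessible.

A *realization* $(\hat A,\hat B,\hat C)$ assigns real values to the free entries. The rank of its output controllability matrix $[\hat C\hat B\ \ \hat C\hat A\hat B\ \cdots]$ equals the dimension of the real span of the rows $T_i$ of

$$T(s)=\hat C(sI-\hat A)^{-1}\hat B.$$

This rank takes its maximum, or *generic*, value outside a proper algebraic set of realizations.

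### B. The minimum modification problem

Let $r(\mathcal S)$ be $n$ minus the generic rank. We call $\mathcal S$ *feasible* if $r(\mathcal S)=0$, that is, if $\hat\Sigma(\mathcal S)$ is structurally output controllable. Put

$$\delta=r(\emptyset),\qquad S_d=\min\{|\mathcal S|:\ \mathcal S\text{ feasible}\}.$$

The set $\mathcal V$ is feasible [6, Prop. 1]. We consider networks with $\delta>0$, so that $S_d\ge1$.

Subsystems of lower order, or with trivial internal dynamics, are obtained by setting free entries to zero. Hence $r$ is nonincreasing, and $S_d$ is the least number of nodes modified by any design of order at most $d$. To *approximate $S_d$ within $\rho$* means to compute a number in $[S_d,\rho S_d]$. Our algorithms also return a feasible set of that size.

We recall the two classes of [6] in an equivalent form.

**Definition 1.** An input-accessible network with $\delta>0$ is

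- an **X-network** if its state nodes can be covered by possibly intersecting stems and cycles, with no two stems starting at the same input;
- a **Y-network** if it is acyclic and each state node is reachable from exactly one input.

## III. Output controllability analysis of the extended system

### A. Graph-theoretic conditions

We rely on the following classical result.

**Theorem 1 (Hosoe [15]).** *For an input-accessible structured system, the controllable subspace has generic dimension equal to the largest number of state nodes covered by vertex-disjoint stems and cycles.*

In particular, if $\mathcal S$ is feasible, some vertex-disjoint stems and cycles cover at least $n$ of the $n+(d-1)|\mathcal S|$ states of $\hat\Sigma(\mathcal S)$. We call such a family a *large cover*.

We first record two necessary conditions. The first is the counting argument behind (1).

**Lemma 1.** *Let $\mathcal S$ be feasible.*

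1. *If $\Sigma$ is a Y-network, there are vertex-disjoint stems in $\mathrm G(\Sigma)$ whose set $\mathcal P$ of state nodes satisfies $n\le|\mathcal P\setminus\mathcal S|+d|\mathcal S|$. In particular, $\delta\le d|\mathcal S|$.*
2. *If a set $\mathcal Q\subseteq\mathcal V$ and the set $\mathcal N$ of all in-neighbors of its nodes are both disjoint from $\mathcal S$, then $|\mathcal N|\ge|\mathcal Q|$.*

*Proof.* For 1), take a large cover. By acyclicity, each of its cycles stays inside one modified subsystem, and each of its stems projects to a stem of $\mathrm G(\Sigma)$. The projected stems start at different inputs, so they are disjoint. The cover thus contains at most $|\mathcal P\setminus\mathcal S|$ states of unmodified nodes and $d|\mathcal S|$ other states. Finally, $|\mathcal P|\le n-\delta$ by Theorem 1.

For 2), each row $sT_i$ with $i\in\mathcal Q$ is a real combination of the transfer rows of the $|\mathcal N|$ scalar signals in $\mathcal N$. In an output controllable realization these $|\mathcal Q|$ rows are independent. ∎

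A *routing* assigns a nonnegative integer flow to each edge of $\mathrm G(\Sigma)$, subject to two rules. Each input has outflow at most one. Each state node $v$ has inflow $k_v\le d$ and outflow at most $k_v$. The first part of the next lemma adapts the node splitting of [6, Thm. 2].

**Lemma 2.** *The following hold.*

1. *Every routing satisfies $r(\{v:k_v\ge2\})\le|\{v:k_v=0\}|$.*
2. *If $\mathcal S$ is feasible, there is a routing in which all nodes outside $\mathcal S$ have $k_v\le1$, and at most $(d-1)|\mathcal S|$ of them have $k_v=0$.*

*Proof.* For 1), give node $v$ order $\max\{k_v,1\}$ and trivial internal dynamics. Represent each unit of flow by an edge of the extended graph, using each state at most once as a head and at most once as a tail. Every state of a node with $k_v\ge1$ is then a head, so these edges form vertex-disjoint stems and cycles. They miss only the $z$ nodes with $k_v=0$. By Theorem 1, the controllable subspace generically has codimension at most $z$. So does its image under the surjective map $\hat C$.

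For 2), take a large cover and let each of its edges contribute one unit to the corresponding edge of $\mathrm G(\Sigma)$, ignoring edges internal to a subsystem. If subsystem $v$ contains $a$ covered states and $b$ edges of the cover, its inflow is $a-b$ and its outflow is at most $a-b$. This gives a routing. An unmodified node has $k_v=1$ if it is covered and $k_v=0$ otherwise, and at most $(d-1)|\mathcal S|$ states are uncovered. ∎

### B. A design based on distinct poles

The following sufficient condition will be used in our constructions of Y-networks.

**Lemma 3.** *Let $\Sigma$ be acyclic with one input, let $\mathcal P$ be the set of state nodes of a stem, and let $\mathcal S\subseteq\mathcal V$. Suppose that $\mathcal V\setminus(\mathcal P\cup\mathcal S)$ is partitioned into directed paths, each assigned to a node of $\mathcal S$ that is an in-neighbor of its first node. If the paths assigned to each node contain at most $d-1$ nodes in total, then $\mathcal S$ is feasible.*

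*Proof.* Let the output of each subsystem be its first state. Give unit weight to the edges of the stem, acting on first states, and to the edges inside the paths. The outputs on $\mathcal P$ then have the independent transfer functions $s^{-1},\dots,s^{-|\mathcal P|}$. All free entries not specified below are zero.

We process the nodes $v\in\mathcal S$ in topological order, keeping the outputs defined so far independent. Choose an in-neighbor of $v$ and let $\zeta$ be the transfer function of its output, with $\zeta=1$ for the input. By the ordering, $\zeta$ is already defined and is nonzero.

For each path with $\ell$ nodes assigned to $v$, use $\ell$ additional states of $v$ to realize $\zeta/(s-\alpha_j)$, $j=1,\dots,\ell$, and feed their sum into the path. Its outputs are

$$s^{-i}\zeta(s)\sum_{j=1}^{\ell}\frac1{s-\alpha_j},\qquad i=1,\dots,\ell.$$

If $v\notin\mathcal P$, let its first state realize $\zeta/(s-\alpha)$ for one further pole $\alpha$. Choose all new poles real, nonzero, and distinct from each other, from earlier poles, and from the zeros of $\zeta$.

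Earlier outputs are regular at the new poles. The residues of the new outputs at these poles form a block diagonal matrix. Its blocks are the nonsingular scaled Vandermonde matrices $[\alpha_j^{-i}\zeta(\alpha_j)]$ and, if $v\notin\mathcal P$, the nonzero scalar $\zeta(\alpha)$. Independence is therefore preserved. ∎

### C. The effect of modifying one more node

We now show that, whatever has been modified so far, some single node makes progress comparable to that of an optimal design.

**Theorem 2.** *Let $\Sigma$ be input-accessible and let $r(\mathcal S)>0$. There is a node $v\notin\mathcal S$ such that*

$$r(\mathcal S)-r(\mathcal S\cup\{v\})\ \ge\ \min\left\{d-1,\ \left\lceil \frac{r(\mathcal S)}{S_d}\right\rceil\right\}. \tag{2}$$

*Proof.* Let $\mathcal S^*$ be a feasible set of size $S_d$ and put $\mathcal D=\mathcal S^*\setminus\mathcal S$. By monotonicity, $\mathcal S\cup\mathcal D$ is feasible and $\mathcal D\neq\emptyset$. Call a free entry *shared* if its block involves no node of $\mathcal D$. We identify an unmodified node with the index of its only state.

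Choose a realization $(\hat A,\hat B,\hat C)$ of $\hat\Sigma(\mathcal S)$, with resolvent $R=(sI-\hat A)^{-1}$, such that:

- (a) the space $K=\{w\in\mathbb R^n:w^\top T\equiv0\}$ has dimension $r(\mathcal S)$;
- (b) the row $g_v=\mathbf e_v^\top R\hat B$ is not identically zero for any $v\in\mathcal D$;
- (c) some output controllable realization $(A',B',C')$ of $\hat\Sigma(\mathcal S\cup\mathcal D)$ has the same shared entries.

Each condition holds outside a proper algebraic set, so they can be met together. For (b) this follows from accessibility. For (c), take a nonzero $n\times n$ minor of the output controllability matrix of $\hat\Sigma(\mathcal S\cup\mathcal D)$ and view it as a polynomial in the entries that are not shared. It suffices that one of its coefficients be nonzero at the chosen shared entries.

For $w\in\mathbb R^n$, put $p_w=w^\top\hat CR$. For $v\in\mathcal D$, let $\mathcal I_v$ consist of the state of $v$ and all states of its out-neighbors, and define

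$$K_v=\{w\in K:\ (p_w)_i\equiv0\text{ for all }i\in\mathcal I_v\}.$$

*Step 1: the spaces $K_v$ have trivial intersection.* Let $w\in\bigcap_{v\in\mathcal D}K_v$. We have

$$p_w(sI-\hat A)=w^\top\hat C,\qquad p_w\hat B=0. \tag{3}$$

For $v\in\mathcal D$, column $v$ of $sI-\hat A$ is supported on $\mathcal I_v$. Hence (3) gives $w_v=0$.

Extend $p_w$ by zeros to a row $p'$ indexed by the states of $\hat\Sigma(\mathcal S\cup\mathcal D)$. We claim that

$$p'(sI-A')=w^\top C',\qquad p'B'=0.$$

In a column belonging to $v\in\mathcal D$, both sides vanish, because $w_v=0$ and $p'$ is zero on $v$ and on its out-neighbors. In every other column, including the input columns, the rows belonging to $\mathcal D$ are multiplied by zero and the remaining entries are unchanged. There the equation follows from (3).

Thus $w^\top C'(sI-A')^{-1}B'\equiv0$, and (c) gives $w=0$. The codimensions of the $K_v$ in $K$ therefore sum to at least $r(\mathcal S)$. Since $|\mathcal D|\le S_d$, we can fix $v\in\mathcal D$ with

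$$\dim K-\dim K_v\ge\lceil r(\mathcal S)/S_d\rceil.$$

Let $t$ be the right-hand side of (2).

*Step 2: choice of new poles.* We select indices $i_1,\dots,i_t\in\mathcal I_v$ and distinct reals $\alpha_1,\dots,\alpha_t$ outside the spectrum of $\hat A$, with $g_v(\alpha_j)\ne0$, so that the functionals

$$\varphi_j(w)=(p_w)_{i_j}(\alpha_j)$$

are independent on $K$. Suppose that $j-1<t$ of them have been chosen. Their common kernel in $K$ has codimension $j-1$, so it contains some $w\notin K_v$. Choose $i_j\in\mathcal I_v$ with $(p_w)_{i_j}\not\equiv0$. All but finitely many $\alpha_j$ then satisfy the requirements and give $\varphi_j(w)\ne0$.

*Step 3: modification of $v$.* Add to subsystem $v$ the $t\le d-1$ states

$$\dot z_j=\alpha_jz_j+\hat x_v,$$

and add $\varepsilon z_j$ to the derivative of state $i_j$. Keep $\hat x_v$ as the output of $v$. By the definition of $\mathcal I_v$, this is a realization of $\hat\Sigma(\mathcal S\cup\{v\})$, up to unused states.

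Put $\beta=\sum_j\mathbf e_{i_j}/(s-\alpha_j)$ and $\gamma=\mathbf e_v^\top R\beta$. Eliminating the $z_j$ and applying the Sherman–Morrison formula gives the transfer matrix

$$T_\varepsilon=\hat C(sI-\hat A-\varepsilon\beta\mathbf e_v^\top)^{-1}\hat B=T+\frac{\varepsilon}{1-\varepsilon\gamma}\,\hat CR\beta\, g_v.$$

The denominator is not identically zero, since $\gamma$ is strictly proper.

Fix a complement $K'$ of $K$ in $\mathbb R^n$ and write $w=w'+w''$ with $w'\in K'$ and $w''\in K$. Define the linear map

$$\Phi_\varepsilon(w)=(1-\varepsilon\gamma)\,w'^\top T+\varepsilon(p_{w'}\beta)g_v+(p_{w''}\beta)g_v.$$

For $\varepsilon\ne0$ it equals $(1-\varepsilon\gamma)(w'+w''/\varepsilon)^\top T_\varepsilon$, so its rank is the output controllability rank of the new realization. Moreover, $\Phi_\varepsilon$ is affine in $\varepsilon$ and takes values in a fixed finite-dimensional space. Hence $\operatorname{rank}\Phi_\varepsilon\ge\operatorname{rank}\Phi_0$ for small $\varepsilon$.

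Suppose that $\Phi_0(w)=w'^\top T+(p_{w''}\beta)g_v=0$. The residue at $\alpha_j$ is $\varphi_j(w'')g_v(\alpha_j)$, so $\varphi_j(w'')=0$ for all $j$. This confines $w''$ to a space of dimension $r(\mathcal S)-t$. Also, $w''$ determines $w'$, because $w'\mapsto w'^\top T$ is injective on $K'$. Therefore $\dim\ker\Phi_0\le r(\mathcal S)-t$, which proves (2). ∎

**Remark 1.** The function $n-r$ is not submodular, even on trees. Take $d=2$ and the paths $u\to1\to2\to3\to4$ and $2\to5\to6$, for which $\delta=2$. While node 2 is unmodified, each of the pairs $T_3,T_5$ and $T_4,T_6$ is dependent, so $r(\{1\})=r(\emptyset)$. The set $\{2\}$ is infeasible by Lemma 1.1. However, $\{1,2\}$ is feasible, since it can realize the independent outputs

$$s^{-1},\ s^{-2},\ s^{-3},\ s^{-4},\ s^{-1}(s-1)^{-2},\ s^{-2}(s-1)^{-2}.$$

Node 1 is thus useless on its own and useful after node 2. ▲

## IV. Limits of higher-order local dynamics

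### A. How to select the nodes

The *greedy procedure* starts from a set $\mathcal S_0$ and repeatedly adds a node that decreases $r$ the most, until the set is feasible.

**Lemma 4.** *The greedy procedure adds at most*

$$\frac{r(\mathcal S_0)}{d-1}+(H_{d-1}-1)S_d$$

*nodes. It has a randomized implementation that runs in time polynomial in $d$ and in the size of $\mathrm G(\Sigma)$, with failure probability at most $2^{-n}$.*

*Proof.* When a step lowers $r$ from $a$ to $b$, charge $1/(a-b)$ to each integer $j$ with $b<j\le a$. By Theorem 2, the charge to $j$ is at most $1/\min\{d-1,\lceil j/S_d\rceil\}$. Each value of $\lceil j/S_d\rceil$ occurs at most $S_d$ times. The number of steps is the total charge, which is thus at most

$$\frac{r(\mathcal S_0)}{d-1}+S_d\sum_{i=1}^{d-1}\Big(\frac1i-\frac1{d-1}\Big).$$

This is the stated bound.

To evaluate $r$, draw the free entries independently and uniformly from $\{1,\dots,2^nn^3(dn+1)\}$ and compute the rank in exact arithmetic. The minors of the output controllability matrix have degree at most $n(dn+1)$. A nonzero polynomial vanishes at such a point with probability at most its degree divided by the size of the sample set [16]. At most $n^2$ evaluations are needed, and a union bound completes the proof. ∎

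### B. Modifying few nodes in Y-networks

**Theorem 3.** *For every Y-network and every $d\ge2$, the greedy procedure started from $\emptyset$ returns a feasible set of size at most*

$$\Big(H_{d-1}+\frac1{d-1}\Big)S_d\le(2+\ln d)\,S_d.$$

*Proof.* By Lemma 1.1, $r(\emptyset)=\delta\le dS_d$. Substitute this in Lemma 4. ∎

The leading term cannot be improved. We use Trevisan's theorem [11]: there is an absolute constant $c_0$ such that, for every sufficiently large fixed $b$, minimum set cover with sets of size at most $b$ is NP-hard to approximate within $\ln b-c_0\ln\ln b$.

**Theorem 4.** *There is an absolute constant $c_1$ such that, for every sufficiently large fixed $d$, it is NP-hard to approximate $S_d$ within $\ln d-c_1\ln\ln d$ on single-input Y-networks.*

*Proof.* Let $\mathcal F_1,\dots,\mathcal F_M$ be sets of size at most $d-1$ whose union is a nonempty ground set. Form the stem

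$$u\to a_1\to b_1\to a_2\to b_2\to\dots\to a_M\to b_M.$$

For each element $z$, add a sink node $z$ with an edge $a_j\to z$ whenever $z\in\mathcal F_j$. No stem contains both $b_M$ and an element, so this is a Y-network. We show that $S_d$ equals the minimum size of a cover, and the claim then follows with $b=d-1$.

Given a cover, assign each element to one node $a_j$ whose set contains it and belongs to the cover. By Lemma 3, the nodes $a_j$ of the cover form a feasible set.

Conversely, let $\mathcal S$ be feasible. Select $\mathcal F_j$ whenever $a_j$ or $b_j$ belongs to $\mathcal S$. For each element in $\mathcal S$, also select one set containing it. At most $|\mathcal S|$ sets are selected. If an element $z$ were uncovered, then

$$\mathcal Q=\{z\}\cup\{b_j:z\in\mathcal F_j\}$$

and its set of in-neighbors $\{a_j:z\in\mathcal F_j\}$ would both avoid $\mathcal S$. The latter set is smaller, contradicting Lemma 1.2. ∎

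With first-order replacements the optimum is simply $\delta$ [6, Lemma 3]. Exact minimization becomes hard as soon as order two is allowed.

**Proposition 1.** *For every fixed $d\ge2$, it is NP-hard to decide whether a single-input Y-network satisfies $S_d=\delta/d$.*

*Proof.* Take a 3-SAT formula with $N$ variables and $M$ clauses. Create nodes $v_0,\dots,v_N$ and an edge $u\to v_0$. For each of the two literals of variable $i$, join $v_{i-1}$ to $v_i$ by a path with $d(M+1)$ interior nodes. Call these nodes the *branch* of the literal, and divide them into $M+1$ consecutive blocks of size $d$. For clause $j$, add $d$ sinks. Each of them receives edges from the first two nodes of block $j$ in the branch of every literal of the clause.

A stem ending at a clause sink omits a final block, so the longest stems are those ending at $v_N$. They use one branch per variable. The network is thus a Y-network with

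$$\delta/d=N(M+1)+M.$$

Suppose that the formula is satisfied by some assignment. Let $\mathcal P$ follow the branches of the false literals, and put in $\mathcal S$ the first node of every block in the other branches. For each clause $j$, choose one true literal and also put the second node of its block $j$ in $\mathcal S$. In this block, assign $d-1$ sinks of the clause to the first node. Assign the last sink and the remaining $d-2$ nodes of the block to the second node. In every other block outside $\mathcal P$, assign the remaining $d-1$ nodes to the first node. By Lemma 3, $\mathcal S$ is feasible. It has size $\delta/d$, so $S_d=\delta/d$ by Lemma 1.1.

Conversely, let $\mathcal S$ be feasible with $d|\mathcal S|=\delta$. Lemma 1.1 gives a stem with $|\mathcal P\setminus\mathcal S|\ge n-\delta$. This stem is a longest one and avoids $\mathcal S$.

No clause sink belongs to $\mathcal S$. Indeed, deleting such a sink would leave a Y-network with codimension $\delta-1$ and a feasible set of size $|\mathcal S|-1$. Lemma 1.1 would then give $\delta-1\le\delta-d$, which is false.

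Declare a literal true if its branch avoids $\mathcal P$. Suppose that a clause has no true literal, and let $z$ be one of its sinks. All in-neighbors of $z$ lie on $\mathcal P$, and each is the only in-neighbor of its successor in the branch. These successors together with $z$ violate Lemma 1.2. Hence the formula is satisfied. ∎

#### Case study. Binary tree network

Consider the complete binary tree of height $h\ge1$, directed away from the root and with the input at the root. It has $n=2^{h+1}-1$ nodes.

**Proposition 2.** *For this network, $S_2=2^h-1$, and $S_d=\lfloor n/3\rfloor$ for every $d\ge3$.*

*Proof.* Let $d=2$. The $2^h-1$ internal nodes form a feasible set by [6, Prop. 3]. Suppose that a feasible set contains $a$ internal nodes and $b$ leaves. For every node $i$ other than a modified leaf, $sT_i$ lies in the span of the constant $1$ and the transfer functions of the $2^h-1+a$ states of internal nodes. Hence $n-b\le2^h+a$, that is, $a+b\ge2^h-1$.

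Let $d\ge3$. Group each node at depth $h-1,h-3,\dots$ with its two children. These $\lfloor n/3\rfloor$ disjoint triples cover all nodes, except for the root when $h$ is even. A feasible set meets every triple, since otherwise the two children violate Lemma 1.2. Conversely, apply Lemma 3 with $\mathcal P$ consisting of the root and $\mathcal S$ consisting of the parents in the triples, each assigned its two children. ∎

The saving $\Delta=\delta-S_d$ over first-order designs thus rises from about $n/2$ to about $2n/3$ at order three, and no higher order increases it.

### C. Modifying few nodes in X-networks and general networks

Outside Y-networks, a single modification can remove an arbitrarily large rank deficiency [6, Cor. 3], so the inequality $\delta\le dS_d$ fails. We therefore choose the initial set by a flow computation.

Give a routing the cost $\sum_v\psi(k_v)$, where $\psi(0)=1/(d-1)$ and $\psi(k)=k-1$ for $k\ge1$. A cheapest routing is found in polynomial time by minimum-cost flow. To see this, split each state node into an entry and an exit, joined by an arc of capacity $1$ and cost $-1/(d-1)$ and by an arc of capacity $d-1$ and unit cost.

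**Theorem 5.** *Let $\Sigma$ be input-accessible, let $d\ge2$, and let $\mathcal S_0=\{v:k_v\ge2\}$ for a cheapest routing. The greedy procedure started from $\mathcal S_0$ returns a feasible set of size at most*

$$(d-1+H_{d-1})S_d\le(d+\ln d)S_d.$$

*Proof.* Apply Lemma 2.2 to an optimal set. In the resulting routing, its $S_d$ nodes cost at most $d-1$ each. At most $(d-1)S_d$ other nodes cost $1/(d-1)$ each, and the rest cost nothing. A cheapest routing thus costs at most $dS_d$. By Lemma 2.1,

$$|\mathcal S_0|+\frac{r(\mathcal S_0)}{d-1}\le dS_d.$$

Lemma 4 now gives the claim. ∎

The next result, proved in the Appendix, shows that linear growth in $d$ is unavoidable under a standard complexity assumption.

**Theorem 6.** *Fix $d\ge4$ and $1\le\rho<(d-1)/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $S_d$ within $\rho$ on acyclic X-networks.*

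## V. Conclusion

For Y-networks, the factor $d$ between the known bounds on the number of modified nodes can be replaced by $2+\ln d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the leading term is optimal for randomized polynomial-time methods, and the corresponding factor for X-networks and general input-accessible networks is linear in $d$. Both algorithms rest on Theorem 2, which holds for every input-accessible topology.

Our bounds for X-networks leave an asymptotic factor of two between them. Our algorithms also use randomness to evaluate generic ranks, and we have not obtained deterministic versions with the same guarantees.

## Appendix

### A. Proof of Theorem 6

A *projection game* consists of a bipartite multigraph, a set of labels for each side, and, for each edge $f$, a map $\pi_f$ from left labels to right labels. A labeling of the vertices satisfies $f=(x,y)$ if $\pi_f$ sends the label of $x$ to that of $y$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

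**Theorem 7 (Minzer and Zheng [14, Thm. 1.3]).** *For every $\eta>0$ there are arbitrarily large $q$ for which it is NP-hard to distinguish projection games with at most $q$ labels per side and value at least $1-\eta$ from those of value at most $q^{-(1-\eta)}$.*

*Construction.* Put $c=d-1$ and fix a rational $\eta\in(0,1/10)$ with $(1-5\eta)c/2>\rho$. Let

$$D=\lceil400/\eta^2\rceil,\qquad\Gamma=2\mathrm eD(c/\eta)^2,$$

and choose $q$ in Theorem 7 so large that $4\mathrm e\Gamma q^{-\eta}\le1/10$.

Given a game, delete isolated vertices and repeat each edge $c$ times, which preserves the value. Let $\mu$ be the resulting number of edges, let $\mu_z$ be the degree of vertex $z$, and put $F=\lceil(1-2\eta)\mu\rceil$.

A *chain* is a directed path of $d\mu+1$ new state nodes. It is entered only at its first node, and no edge leaves it. The network has three parts.

1. For each game vertex $z$ and each of its labels $a$, there is a group $(z,a)$ of $\mu_z/c$ state nodes, called *hubs* of $z$. Each hub is fed by a private input and feeds a private chain.
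2. For each edge $f=(x,y)$, an input $u_f$ feeds all hubs of $x$, and all hubs of $y$ feed a chain $L_f$. In addition, $\mu-F$ *spare* inputs feed every $L_f$.
3. For each edge $f=(x,y)$ and each left label $a$, there are $D$ *links*. A link $\lambda$ has a left end $p$ in group $(x,a)$ and a right end $p'$ in group $(y,\pi_f(a))$. All ends are chosen independently and uniformly at random. The link has its own input $u_\lambda$ and chain $L_\lambda$, with edges $u_\lambda\to L_\lambda$, $p\to L_\lambda$ and $u_\lambda\to p'$.

The network is acyclic, input-accessible and of polynomial size.

Its *default stems* run from each private input through its hub and private chain, and from each $u_\lambda$ through $L_\lambda$. They cover everything except the chains $L_f$. To *activate* a link between hubs of $x$ and $y$, choose an edge $f$ at $x$ and an edge $f'$ at $y$, and replace the default stem of the link by

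$$u_f\to p\to L_\lambda,\qquad u_\lambda\to p'\to L_{f'}.$$

Activating one link of each edge $f$, using $u_f$ and $L_f$, covers all state nodes by stems from distinct inputs.

**Lemma 5.** *If $\mathcal S$ is feasible and $|\mathcal S|\le\mu$, there is a set of at least $F$ links with both ends in $\mathcal S$, of which at most $\mu_z$ meet the hubs of any vertex $z$.*

*Proof.* Take the routing of Lemma 2.2. A chain receiving no flow would contain more than $(d-1)\mu$ unmodified nodes with $k_v=0$. Hence every chain receives flow. Tracing one unit backward from each chain gives paths from distinct inputs to all chains. Each path visits at most one hub, and a hub outside $\mathcal S$ carries at most one path. Every hub carries the path to its private chain, so any hub carrying another path belongs to $\mathcal S$.

At least $F$ of the chains $L_f$ are reached through hubs. A right hub that serves $j$ of them carries $j+1$ paths, at least $j$ of which start at link inputs. Select $j$ of these links. In total we select at least $F$ links, all with right ends in $\mathcal S$, and at most $\mu_y$ at each right vertex $y$.

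For a selected link $\lambda$, the input $u_\lambda$ is already used. The chain $L_\lambda$ is therefore reached through the left end of $\lambda$, which must belong to $\mathcal S$. A left hub of $x$ met by $j$ selected links carries at least $j+1$ paths, at least $j$ of which start at inputs $u_f$ with $f$ incident to $x$. There are only $\mu_x$ such inputs. ∎

In particular, $\emptyset$ is infeasible, so the network is always an X-network.

*Games of value at least $1-\eta$.* Fix an optimal labeling. Let $\mathcal H$ be the union of the groups that it selects, so that $|\mathcal H|=2\mu/c$. For each satisfied edge, consider the $D$ links belonging to the chosen left label. There are at least $(1-\eta)D\mu$ such links, and their ends lie in $\mathcal H$.

The number of these links at a given hub is a sum of independent Bernoulli variables with mean and variance at most $Dc$. Its expected excess over $Dc$ is thus at most $\sqrt{Dc}$. By Markov's inequality, with probability at least $9/10$ the total excess over all hubs is at most

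$$20\mu\sqrt D\le\eta D\mu.$$

In that event, we can keep at least $(1-2\eta)D\mu$ links with at most $Dc$ at each hub. Giving each weight $1/D$ and using integrality of bipartite flows, we obtain $F$ links with at most $c$ at each hub. At most $\mu_z$ of them meet the hubs of any vertex $z$.

We can therefore activate these links using distinct inputs $u_f$ and distinct chains $L_{f'}$. Serve the remaining $\mu-F$ chains from the spare inputs. This gives a routing with $1\le k_v\le d$ on $\mathcal H$ and $k_v=1$ elsewhere. By Lemma 2.1,

$$\Pr\big[S_d\le2\mu/c\big]\ge9/10. \tag{4}$$

*Games of value at most $q^{-(1-\eta)}$.* Put $k=(1-5\eta)\mu$. Call a set of hubs *light* if it has at most $k$ elements and at most $\mu_z/\eta$ hubs of each vertex $z$.

Suppose that $\mathcal S$ is feasible and $|\mathcal S|\le k$. The vertices $z$ with more than $\mu_z/\eta$ hubs in $\mathcal S$ have total degree at most $\eta\mu$. Discard their hubs. By Lemma 5, the remaining hubs of $\mathcal S$ form a light set containing both ends of at least $t=\lceil(1-3\eta)\mu\rceil$ links.

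Now fix a light set, and let $\theta(z,a)$ be the fraction of group $(z,a)$ that it contains. Then $\sum_a\theta(z,a)\le c/\eta$. We may thus label the vertices independently, giving $z$ label $a$ with probability at least $\eta\,\theta(z,a)/c$. The expected fraction of satisfied edges is at most the value of the game. Hence the expected number $E$ of links with both ends in the light set satisfies

$$E=D\sum_{f=(x,y)}\sum_a\theta(x,a)\,\theta(y,\pi_f(a))\le D(c/\eta)^2\mu\,q^{-(1-\eta)}.$$

The links are independent, so the probability that at least $t$ of them have both ends in the set is at most

$$\frac{E^t}{t!}\le\Big(\frac{\mathrm eE}{t}\Big)^t\le\big(\Gamma q^{-(1-\eta)}\big)^{(1-3\eta)\mu}.$$

Here we used $t\ge\mu/2$ and $\Gamma q^{-(1-\eta)}\le1$.

There are at most $2\mu q$ hubs, and hence at most $(2\mathrm e\mu q/k)^k\le(4\mathrm eq)^k$ light sets. Since $(1-5\eta)-(1-\eta)(1-3\eta)\le-\eta$, a union bound gives

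$$\Pr\big[S_d\le(1-5\eta)\mu\big]\le(4\mathrm e\Gamma q^{-\eta})^\mu\le1/10. \tag{5}$$

The thresholds in (4) and (5) differ by the factor $(1-5\eta)c/2>\rho$. An algorithm approximating $S_d$ within $\rho$ would therefore distinguish the two cases of Theorem 7 with bounded error, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, no. 3, 1974.

[2] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[3] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 3, 2014.

[4] Y. Zhang and T. Zhou, "Minimal structural perturbations for network controllability: Complexity analysis," arXiv:1803.07928, 2018.

[5] N. J. Cowan *et al.*, "Nodal dynamics, not degree distributions, determine the structural controllability of complex networks," *PLoS ONE*, vol. 7, no. 6, 2012.

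[6] M. Peruzzo, G. Baggio, and F. Ticozzi, "Obtaining structural network controllability with higher-order local dynamics," arXiv:2504.17417, 2025.

[7] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Autom. Control*, vol. 35, no. 8, 1990.

[8] E. Czeizler *et al.*, "Structural target controllability of linear networks," *IEEE/ACM Trans. Comput. Biol. Bioinform.*, vol. 15, no. 4, 2018.

[9] K. Murota and T. Soma, "Quiver semistability and structured Kalman decompositions for networked linear dynamical systems," arXiv:2608.29871, 2026.

[10] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, no. 4, 1982.

[11] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *Proc. ACM STOC*, 2001.

[12] G. Even, G. Kortsarz, and W. Slany, "On network design problems: Fixed cost flows and the covering Steiner problem," in *Proc. SWAT*, LNCS 2368, 2002.

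[13] E. Lee and P. Manurangsi, "Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs," arXiv:2309.04099, 2023.

[14] D. Minzer and K. Z. Zheng, "Near optimal alphabet-soundness tradeoff PCPs," arXiv:2404.07441, 2024.

[15] S. Hosoe, "Determination of generic dimensions of controllable subspaces and its application," *IEEE Trans. Autom. Control*, vol. 25, no. 6, 1980.

[16] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, no. 4, 1980.
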